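# A Hessian-Free Newton-Type Method for Inexact Gradients with Optimal Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a convex function on $\mathbb R^n$ with $H$-Lipschitz Hessian can be minimized when each iteration evaluates a batch of gradients, as a finite-difference Hessian does, and each gradient has an error of norm at most $\delta$. In high dimension and up to logarithmic factors, we prove that the best worst-case error after $k$ iterations is $(n/k)^{\nu}\sqrt{H\delta}\,R^2/k^2+\delta R$. Here $R$ is the initial distance to a minimizer, $\nu=1/2$ for deterministic methods, and $\nu=1/4$ for randomized methods. The number of iterations needed for a fixed accuracy therefore grows like $n^{1/5}$ and $n^{1/9}$, respectively, whereas the best inexact Newton bounds give $n^{1/4}$ for forward differences. Both rates are attained by a Newton-type method that corrects its finite-difference matrix along its own steps. No Lipschitz constant of the gradient is involved.

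**keywords** Newton-type method, Hessian-free, inexact gradients, complexity, lower bounds

## 1 Introduction

Newton-type methods are attractive in convex optimization because their global guarantees do not depend on the size of the Hessian. If the Hessian is Lipschitz continuous, cubic regularization [24] and gradient regularization [18] converge at the rate $\mathcal O(k^{-2})$. Acceleration [20, 6] gives the optimal rate $\mathcal O(k^{-7/2})$ [2].

When second derivatives are unavailable, they can be replaced by $n$ gradient differences, which may be evaluated simultaneously [12]. Maia, Nascimento, Santos and Silva [15] recently combined such a matrix with gradient regularization and inexact linear solves. Their analysis rests on an error bound of order $\sqrt n\,Hh$ for forward differences with step $h$. The factor $\sqrt n$ is harmless there, because gradients are exact and $h$ can be made as small as needed.

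Computed gradients, however, contain errors. If these have norm $\delta$, the bound becomes $\sqrt n\,(Hh+\delta/h)$, which is at best of order $\sqrt{nH\delta}$. Inserting this into the optimal methods for inexact Hessians [7, 1], and ignoring the errors elsewhere, gives
$$
\mathcal O\Big(\frac{HR^3}{k^{7/2}}+\frac{\sqrt{nH\delta}\,R^2}{k^2}\Big).\tag{1}
$$
The number of iterations now grows like $n^{1/4}$. We ask whether such growth is unavoidable for Hessian-free methods, and what its true exponent is.

The closest earlier works treat different models. Lazy Hessian methods [9, 25] assume exact derivatives. The quasi-Newton methods in [13, 19] use exact gradients and a Lipschitz constant of the gradient. The rate $\tilde{\mathcal O}(\sqrt n\,k^{-5/2})$ of [13] has the same shape as our deterministic rate, with that constant in place of $\sqrt{H\delta}$. A bound on the Hessian is also assumed for accelerated methods with inexact gradients in [8], and for the zeroth-order round bounds in [14].

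Our contributions are the following.

- **Faster Rates:** We replace $\sqrt n$ in the second term of (1) by $(n/k)^{1/2}$ for a deterministic method, and by $(n/k)^{1/4}$ for a randomized one, whenever the resulting term exceeds $HR^3/k^3$. In all cases we recover (1). These statements hold up to logarithms and an unavoidable term $\mathcal O(\delta R)$.
- **Matching Lower Bounds:** In high dimension, no method improves on these rates by more than logarithmic factors, even with polynomially many gradients per iteration at arbitrary points.
- **Randomization Helps:** The optimal number of iterations grows like $n^{1/5}$ for deterministic methods and like $n^{1/9}$ for randomized methods.

Section 2 states the model and the finite-difference estimates. Section 3 studies a corrected quasi-Newton step, and Section 4 analyzes the complete algorithm. Section 5 proves the lower bounds and derives the optimal complexity.

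## 2 Preliminary Results

This section describes the problem and the two finite-difference matrices that we use. We minimize $f:\mathbb R^n\to\mathbb R$ under the following assumptions, in which $H,R,\delta>0$ are known.

**Assumption A:** $f$ is convex, twice differentiable, and $\|\nabla^2f(x)-\nabla^2f(y)\|\le H\|x-y\|$ for all $x,y$.

**Assumption B:** $f$ has a minimizer $x^*$ with $\|x^*\|\le R$.

**Assumption C:** A query at $x$ returns a vector $g(x)$ with $\|g(x)-\nabla f(x)\|\le\delta$.

A method works in *rounds*. In each round it submits at most $N\ge n$ points and then receives the answers. After $k\ge1$ rounds it outputs a point $\hat x$. Other computations are free. Function values are not available, since exact values would give arbitrarily accurate gradients by differencing.

Let $\mathcal E_{\rm det}(k)$ be the infimum of all $\varepsilon$ such that some deterministic method guarantees $f(\hat x)-f(x^*)\le\varepsilon$ under Assumptions A–C. Define $\mathcal E_{\rm ran}(k)$ likewise for randomized methods with success probability at least $1/2$. Our upper bounds allow the errors to depend on the history, while our lower bounds use a fixed map $g$. We set
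$$
\mu(t):=\Big(\frac nt\Big)^{\nu}\sqrt{H\delta},\qquad \nu:=\begin{cases}1/2&\text{in the deterministic case,}\\ 1/4&\text{in the randomized case.}\end{cases}
$$

The letters $C,c$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. We write $\|v\|_M^2=\langle Mv,v\rangle$. The projection onto the positive semidefinite cone is $[\,\cdot\,]_+$, and it is nonexpansive in the Frobenius norm $\|\cdot\|_F$.

By Assumption A, the second-order Taylor expansion of $f$ along $v$ has error at most $H\|v\|^3/6$. The first-order expansion of $\nabla f$ has error at most $H\|v\|^2/2$. Hence, with $h_0=2\sqrt{\delta/H}$,
$$
\mathcal D(x,v):=\frac{\|v\|}{h_0}\Big[g\Big(x+\frac{h_0v}{\|v\|}\Big)-g(x)\Big]\quad\text{satisfies}\quad\|\mathcal D(x,v)-\nabla^2f(x)v\|\le2\sqrt{H\delta}\,\|v\|.\tag{2}
$$

Part (a) of the next lemma is the estimate of [12, 15] with errors included. Differences along random directions, as in part (b), are familiar in derivative-free optimization [4, 10].

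**Lemma 2.1.** *Suppose that Assumptions A and C hold, and let $B=(A+A^\top)/2$.*

*(a) If $A=[\mathcal D(x,e_1),\dots,\mathcal D(x,e_n)]$, then $\|B-\nabla^2f(x)\|_F\le2\sqrt{nH\delta}$.*

*(b) Let $U=[u_1,\dots,u_n]$ be a uniformly random rotation, let $h>0$, and let*
$$A=\sum_{i=1}^n\frac{g(x+hu_i)-g(x-hu_i)}{2h}\,u_i^\top .$$
*Then $B=\nabla^2f(x)+E_1+E_2$ with symmetric $E_1,E_2$, where $\|E_2\|_F\le\sqrt n\,\delta/h$ and, with probability at least $1/2$, $\|E_1\|\le34Hh$.*

*Proof.* Symmetrization increases neither norm, so (a) follows from (2). For (b), define
$$e(u)=\frac{\nabla f(x+hu)-\nabla f(x-hu)}{2h}-\nabla^2f(x)u.$$
This map is odd, and its Jacobian has norm at most $Hh$ on the unit ball. We have $A=\nabla^2f(x)+(Y+W)U^\top$, where $Y=[e(u_1),\dots,e(u_n)]$ and the columns of $W$ have norm at most $\delta/h$. It remains to bound $\|Y\|$. Since $\|Y\|\le\sqrt n\,Hh$, we may assume $n\ge4$.

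If $Z$ is $L$-Lipschitz on $SO(n)$ for the Frobenius norm, then $\mathbb P(Z\ge\mathbb EZ+t)\le e^{-(n-2)t^2/(24L^2)}$ [17, Theorem 5.17]. For unit vectors $a,b$, the function $\langle a,Yb\rangle=\sum_ib_i\langle a,e(u_i)\rangle$ has mean zero and is $Hh$-Lipschitz in $U$. The sphere has a $1/4$-net with at most $9^n$ points, and $\|Y\|$ is at most twice the maximum of $\langle a,Yb\rangle$ over this net. Thus $\mathbb P(\|Y\|>34Hh)\le81^ne^{-289n/48}<1/2$. ∎

In both cases the dimension enters only through a Frobenius norm. The matrix can therefore be very inaccurate in only a few directions.

## 3 A corrected inexact quasi-Newton step

In this section we show that about $m$ rounds reduce the optimality gap by a constant factor, where $m\ge1$ is an integer parameter. Let $F$ satisfy Assumptions A and C with the normalization
$$
H\le1,\qquad\mu(m)\le1,\qquad\delta\le10^{-9}/m.\tag{3}
$$
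Put $Q=\nabla^2F(0)$, $M=Q+I$ and $\theta=1/(2000\sqrt m)$. Note that $2\sqrt{H\delta}\le\theta/4$.

The following procedure solves $Ms=b$ by iterative refinement. Its corrections decrease a Frobenius distance, as in the analysis of quasi-Newton updates [5, 13].

> **Procedure Solve($b$).** All calls share one matrix $B\succeq0$. It is built by applying $[\,\cdot\,]_+$ to the matrix of Lemma 2.1 at $x=0$. The deterministic version uses part (a), and the randomized version uses part (b) with $h=1/(1100H)$.
>
> **Step 0.** Set $s:=0$ and $r:=b$.
>
> **Step 1.** If $r=0$, or if this call has accepted $\lceil\log_4(3/\theta)\rceil$ increments, return $s$. Otherwise compute $v=(B+I)^{-1}r$ and $q=\mathcal D(0,v)$.
>
> **Step 2.** If $\|Bv-q\|\le\|v\|/4$, accept $v$: set $s:=s+v$ and $r:=Bv-q$, and go to Step 1.
>
> **Step 3.** Otherwise put $u=v/\|v\|$, $w=(Bv-q)/\|Bv-q\|$ and $S=(uw^\top+wu^\top)/2$, and make the correction $B:=[B-S/8]_+$. If $B$ has been corrected more than $10^8m$ times since it was built, build it again. Go to Step 1.

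**Lemma 3.1.** *Under (3), every call returns $s$ with $\|Ms-b\|\le\theta\|s\|$. The total number of corrections over all calls is $\mathcal O(m)$, and $B$ is built $\mathcal O(1)$ times. In the randomized version these two counts hold in expectation.*

*Proof.* Assume $b\ne0$, and let $v_1,v_2,\dots$ be the accepted increments, with corresponding vectors $q_i$. Since $B\succeq0$, we always have $\|v\|\le\|r\|$, so $\|v_{i+1}\|\le\|v_i\|/4$. Thus $\sum_i\|v_i\|\le\frac43\|v_1\|$ and $\|s\|\ge\frac23\|v_1\|$, and the final $r$ has norm at most $\theta\|v_1\|/3$. Each acceptance subtracts $q_i+v_i$ from $r$. Hence $b-Ms=r+\sum_i(q_i-Qv_i)$, and (2) gives $\|b-Ms\|\le\frac23\theta\|v_1\|\le\theta\|s\|$.

Let $\mathcal C=\{X\succeq0:\|X-Q\|\le1/16\}$. For $X\in\mathcal C$, inequality (2) gives $\|Xv-q\|\le\|v\|/8$. At a correction we therefore have $\langle B-X,S\rangle=\langle w,(B-X)u\rangle\ge1/8$. Since $\|S\|_F\le1$,
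$$\|[B-S/8]_+-X\|_F^2\le\|B-X\|_F^2-\tfrac1{64}.$$

In the deterministic version take $X=Q$. Initially $\|B-X\|_F^2\le4nH\delta\le4m$. In the randomized version, $\|E_1\|\le1/32$ with probability at least $1/2$, conditionally on the past. In that event $X=[Q+E_1]_+$ lies in $\mathcal C$, and initially
$$\|B-X\|_F^2\le1100^2\,n(H\delta)^2\le1100^2m.$$
In both situations fewer than $10^8m$ corrections ever follow. The expected number of builds is therefore at most two. ∎

We want to use $M$ as a preconditioner up to a distance of order $m$, where $\nabla^2F$ may be much larger than $M$. Zhang, Chen, Liu and Zhang [25, Lemmas 4.5 and 4.6] showed that averaging $F$ along a ray resolves this difficulty. The next lemma is a variant of their argument.

Let $J\ge1$ be the least integer with $27^{J-1}\ge m$, and define
$$
G(y)=\sum_{j=1}^J\pi_jF(t_jy),\qquad t_j=1-2^{-j},\qquad\pi_j=\frac{27^{-j}}{\sum_{i=1}^J27^{-i}}\in[27^{-j},27^{1-j}].
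$$

**Lemma 3.2.** *Suppose that $H\le1$, $F\ge0$, $F(0)\le1$, and $F(p)=0$ for some $p$ with $\|p\|\le m$. Let $L=10^4$.*

*(a) We have $G(0)\le1$, $G(p)\le1/2$ and $\|p\|_M^2\le10m^2$.*

*(b) If $G(x)\le12$ and $\|x\|\le15m$, then $\|\nabla G(x)\|_{M^{-1}}\le500$, and $\nabla^2G(y)\preceq LM$ whenever $\|y-x\|_M\le1/5$.*

*Proof.* (a) Clearly $G(0)=F(0)$, and convexity gives $F(t_jp)\le1/2$. For $v=p/m$ we have $F(v)\le1$, and Taylor expansion at $0$ gives
$$2\ge F(0)+F(v)-2F(v/2)\ge\tfrac14\langle Qv,v\rangle-\tfrac5{24}.$$
Hence $\langle Qv,v\rangle\le9$.

(b) Let $a=(1-\vartheta)a'$ with $\vartheta\in(0,1]$. Since $a\pm\vartheta v=\vartheta(\pm v)+(1-\vartheta)a'$, convexity and Taylor expansions at $a$ and $0$ give
$$
\vartheta^2\langle\nabla^2F(a)v,v\rangle-\tfrac13\|v\|^3\le F(a+\vartheta v)+F(a-\vartheta v)\le2+\langle Qv,v\rangle+\tfrac13\|v\|^3+2F(a').
$$
Taking $\|v\|_M^3=1+F(a')$ yields $\nabla^2F(a)\preceq3\vartheta^{-2}(1+F(a'))^{1/3}M$.

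For $j<J$, apply this with $a=t_jy$ and $a'=t_{j+1}y$. Then $\vartheta\ge2^{-j-1}$ and $1+F(a')\le27^{j+1}(1+G(y))$, so
$$\pi_j\nabla^2F(t_jy)\preceq972\,(4/9)^j(1+G(y))^{1/3}M.$$
For $j=J$, use $\pi_J\le1/m$ and $\nabla^2F(t_Jy)\preceq Q+\|y\|I$. Summing, we obtain
$$\nabla^2G(y)\preceq\big[800(1+G(y))^{1/3}+\|y\|/m\big]M .$$

Now let $\|v\|_M=1$ and $\psi(t)=G(x+tv)$ for $0\le t\le1/5$. As long as $\psi$ stays below $999$, we have $\psi''\le L$, and so $\psi(t)\le12+\psi'(0)t+Lt^2/2$. If $\psi'(0)<-500$, this bound is at most $12$ on $[0,1/20]$ and is negative at $1/20$, contradicting $G\ge0$. The same argument applies to $-v$, so $|\psi'(0)|\le500$. The bound is then at most $312$, and $\psi''\le L$ on all of $[0,1/5]$. ∎

We now combine the two lemmas and remove the normalization.

**Theorem 3.3.** *Let $F$ satisfy Assumptions A and C and have a minimizer $p$. Suppose that we are given $\bar x$, $\varepsilon$ and $r>0$ such that $F(\bar x)-F(p)\le\varepsilon$, $\|\bar x-p\|\le r$ and*
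$$
\varepsilon\ge\max\Big\{\frac{Hr^3}{m^3},\ \frac{\mu(m)r^2}{m^2},\ 10^9\delta r\Big\}.\tag{4}
$$
*Then a point $x^+$ with $F(x^+)-F(p)\le\frac34\varepsilon$ can be computed in $\mathcal O(m\log(2m))$ rounds, in expectation in the randomized case.*

*Proof.* Replace $F$ by $x\mapsto[F(\bar x+rx/m)-F(p)]/\varepsilon$, and rescale $p$, $H$ and $\delta$ accordingly. By (4), condition (3) and the hypotheses of Lemma 3.2 hold.

Set $\tau=1/(400m)$ and $x_0=z_0=0$. For $0\le i<16/\tau$, compute
$$
y_i=(1-\tau)x_i+\tau z_i,\qquad s_i=\mathrm{Solve}\Big(-\frac1{2L}\sum_j\pi_jt_j\,g(t_jy_i)\Big),
$$
and put $x_{i+1}=y_i+s_i$ and $z_{i+1}=z_i+s_i/\tau$. Then $x_{i+1}=(1-\tau)x_i+\tau z_{i+1}$. By Lemma 3.1, the vector $e_i=\nabla G(y_i)+2LMs_i$ satisfies $\|e_i\|\le\delta+2L\theta\|s_i\|$.

Let $\Phi_i=G(x_i)+L\tau^2\|z_i-p\|_M^2$, so that $\Phi_0\le2$. We prove by induction that
$$\Phi_{i+1}\le\Phi_i-\tau\big(G(x_i)-\tfrac58\big).\tag{5}$$
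If (5) holds at the earlier indices, then $\Phi_0,\dots,\Phi_i\le12$. Hence $z_0,\dots,z_i$, and their convex combination $x_i$, are within $M$-distance $14m$ of $p$. Lemma 3.2(b) applies at $x_i$. Since $\|y_i-x_i\|_M\le0.07$, it gives $\|\nabla G(y_i)\|_{M^{-1}}\le1200$. From $2L\|s_i\|_M\le1200+\|e_i\|$ we get $\|s_i\|_M\le0.07$. It follows that $\nabla^2G\preceq LM$ on $[y_i,x_{i+1}]$ and that $\tau\|z_{i+1}-p\|\le1/6$. By convexity,
$$
\begin{aligned}
G(x_{i+1})&\le(1-\tau)G(x_i)+\tau G(p)+\tau\langle\nabla G(y_i),z_{i+1}-p\rangle+\tfrac L2\|s_i\|_M^2\\
&\le(1-\tau)G(x_i)+\tfrac\tau2+L\tau^2\big(\|z_i-p\|_M^2-\|z_{i+1}-p\|_M^2\big)+\tfrac16\|e_i\|-\tfrac L2\|s_i\|^2 .
\end{aligned}
$$
The last two terms sum to at most $\delta/6+L\theta^2/18\le\tau/8$, because $L\theta^2=\tau$. This proves (5).

Summing (5) shows that the average $\tilde x$ of the $x_i$ with $i<16/\tau$ satisfies $G(\tilde x)\le3/4$. By convexity, $x^+=(\sum_j\pi_jt_j)\tilde x$ satisfies $F(x^+)\le3/4$. Apart from corrections, each of the $6400m$ steps uses $\mathcal O(\log(2m))$ gradients. Building a matrix takes at most two rounds, so Lemma 3.1 completes the count. ∎

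## 4 Analysis of Algorithm 1

In this section we use Theorem 3.3 to solve the subproblems of an accelerated proximal scheme. The scheme is that of Monteiro and Svaiter [20] with the damping of [6], and we analyze it under gradient errors.

We first need starting points. Suppose that $F$ satisfies Assumption C and Assumption A with constant $3H$, and has a minimizer in a known ball of radius at most $2R$. Form the quadratic model at the center of the ball from $g$ and the matrix of Lemma 2.1(a). We call a global minimizer of this model over the ball a *model point*. Its optimality gap is at most twice the maximal model error on the ball, and hence at most
$$\varepsilon_0:=4\delta R+14\sqrt{nH\delta}\,R^2+8HR^3.$$

> **Algorithm 1.**
>
> **Step 0.** Given integers $m\ge3$ and $T\ge2$, set $\tau=1/T$, $\gamma=18H/m^3$ and
> $$\lambda_*=\max\Big\{\frac{\gamma R}{T^{3/2}},\ \frac{4\mu(m)}{m^2},\ \frac{10^{11}\delta T^2}R\Big\},\qquad\xi=\frac{\tau^2\lambda_*R}{56}.$$
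> Let $x_0$ be a model point of $f$ in the ball $\|x\|\le R$. Set $z_0=0$, $\lambda_0=\max\{\lambda_*,2T^2\varepsilon_0/R^2\}$ and $i:=0$.
>
> **Step 1.** If $\lambda_i<\lambda_*$, return $x_i$. Otherwise set $y_i=(1-\tau)x_i+\tau z_i$ and
> $$F_i(x)=f(x)+\frac{\lambda_i}2\|x-y_i\|^2+\frac\gamma3\|x-y_i\|^3 .$$
>
> **Step 1.1.** Starting from a model point of $F_i$ in the ball $\|x-y_i\|\le2R$, apply Theorem 3.3 repeatedly to obtain $p_i$ with $F_i(p_i)-\min F_i\le\xi^2/\lambda_i$.
>
> **Step 2.** Put $s_i=p_i-y_i$, $\beta_i=\lambda_i/(\lambda_i+\gamma\|s_i\|)$ and $\omega_i=1-\tau+\beta_i\tau$. Set
> $$x_{i+1}=\frac{(1-\beta_i)(1-\tau)x_i+\beta_ip_i}{\omega_i},\qquad z_{i+1}=z_i+\frac{s_i}\tau,\qquad\lambda_{i+1}=\frac{(1-\tau)\lambda_i}{\omega_i}.$$
> Set $i:=i+1$ and go to Step 1.

We first check that Step 1.1 is well defined. Write $\ell=\log(nmT)$.

**Lemma 4.1.** *If $\|y_i-x^*\|\le2R$, then Step 1.1 takes $\mathcal O(m\ell^2)$ rounds, in expectation in the randomized case. Moreover, for every $v$,*
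$$
\beta_i\,[f(p_i)-f(p_i+v)]\le\lambda_i\langle s_i,v\rangle+\frac{\xi^2}{\lambda_i}+3\xi\|v\|.\tag{6}
$$

*Proof.* We omit the index $i$. The Hessian of $\frac13\|\cdot\|^3$ is $2$-Lipschitz, and its Bregman distance between $x$ and $x'$ is at least $\frac16\|x-x'\|^3$ [22, Lemmas 4 and 5]. Since $\gamma\le H$, the function $F$ satisfies Assumption A with constant $3H$. A point with gap at most $\varepsilon$ is within distance
$$r=\min\{(2\varepsilon/\lambda)^{1/2},(6\varepsilon/\gamma)^{1/3}\}$$
of the minimizer of $F$. That minimizer is no farther from $y$ than $x^*$ is, so the model point has gap at most $\varepsilon_0$.

We have $\gamma=18H/m^3$, $\lambda\ge4\mu(m)/m^2$ and $\xi\ge\sqrt2\cdot10^9\delta$. Therefore (4), with $3H$ in place of $H$, holds whenever $\varepsilon\ge\xi^2/\lambda$. Since $\varepsilon_0\lesssim(nmT)^3\lambda_*R^2$, both $\lambda_0/\lambda_*$ and $\varepsilon_0\lambda_0/\xi^2$ are bounded by a polynomial in $nmT$. Thus $\mathcal O(\ell)$ applications of Theorem 3.3 suffice.

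For $t\in(0,1]$, convexity of $f$ and Taylor expansion of the regularizer give
$$
-\frac{\xi^2}\lambda\le F(p+tv)-F(p)\le t[f(p+v)-f(p)]+\frac\lambda\beta\big(t\langle s,v\rangle+t^2\|v\|^2\big)+\frac\gamma3t^3\|v\|^3 .
$$
Multiply by $\beta/t$ and take $t=\min\{1,\xi/(\lambda\|v\|)\}$. Since $\beta\le1$ and $\gamma\xi\le\lambda^2$, we obtain (6). ∎

**Theorem 4.2.** *Suppose that Assumptions A to C hold. Algorithm 1 stops after $\mathcal O(mT\ell^3)$ rounds, in expectation in the randomized case, and its output satisfies*
$$f(\hat x)-f(x^*)\lesssim\frac{HR^3}{m^3T^{7/2}}+\frac{\mu(m)R^2}{(mT)^2}+\delta R .$$

*Proof.* Define
$$\Phi_i=\frac{1-\tau}{\lambda_i\tau^2}\big(f(x_i)-f(x^*)\big)+\frac12\|z_i-x^*\|^2,$$
so that $\Phi_0\le R^2$. We show by induction that $\Phi_i\le\frac32R^2$. Since $p_j=(1-\tau)x_j+\tau z_{j+1}$, the points $x_i$ and $y_i$ are convex combinations of $x_0,z_0,\dots,z_i$. By the induction hypothesis, all these points are within $2R$ of $x^*$, and Lemma 4.1 applies.

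Take $v=\tau(x^*-z_{i+1})$ in (6). Then $p_i+v=(1-\tau)x_i+\tau x^*$, $\|v\|\le\|s_i\|+2\tau R$, and
$$\langle s_i,v\rangle=\frac{\tau^2}2\big(\|z_i-x^*\|^2-\|z_{i+1}-x^*\|^2\big)-\frac12\|s_i\|^2 .$$
Use convexity at $p_i+v$ and at $x_{i+1}$, together with $3\xi\|s_i\|\le\lambda_i\|s_i\|^2/4+9\xi^2/\lambda_i$. After division by $\lambda_i\tau^2$, we get
$$
\Phi_{i+1}-\Phi_i\le-\frac{\|s_i\|^2}{4\tau^2}+\frac{10\xi^2}{\lambda_i^2\tau^2}+\frac{6\xi R}{\lambda_i\tau}\le-\frac{\|s_i\|^2}{4\tau^2}+\frac{\tau\lambda_*R^2}{8\lambda_i}.\tag{7}
$$

If $\beta_i<1/2$, then $\|s_i\|>\lambda_*/\gamma\ge R\tau^{3/2}$, and $\Phi$ decreases by at least $\tau R^2/8$. If $\beta_i\ge1/2$, then $\tau/\lambda_i\le2(1/\lambda_{i+1}-1/\lambda_i)$. The sequence $\lambda_i$ decreases and never falls below $\lambda_*/2$. By (7), the steps of this second kind therefore increase $\Phi$ by at most $R^2/2$ in total. This completes the induction.

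It also shows that there are at most $12T$ steps of the first kind. Each step of the second kind divides $\lambda_i$ by at least $1+\tau/2$, so there are $\mathcal O(T\ell)$ of them. At termination, $\Phi_i\le\frac32R^2$ gives $f(x_i)-f(x^*)\le3\lambda_*R^2/T^2$. ∎

**Corollary 4.3.** *Let $\mathcal E$ be $\mathcal E_{\rm det}$ or $\mathcal E_{\rm ran}$, with the corresponding $\nu$. For all integers $1\le m\le k$,*
$$
\mathcal E\big(\lceil Ck\log^3(3nk)\rceil\big)\lesssim\frac{\sqrt m\,HR^3}{k^{7/2}}+\frac{\mu(m)R^2}{k^2}+\delta R .
$$

*Proof.* Run Algorithm 1 with parameters $3m$ and $T=\lceil2k/m\rceil$. In the randomized case, stop at twice the bound on the expected number of rounds and use Markov's inequality. ∎

The choice $m=1$ recovers (1), up to logarithms and the term $\delta R$, with all gradients inexact. The choice $m=k$ gives $HR^3/k^3+\mu(k)R^2/k^2+\delta R$ and requires only polylogarithmically many finite-difference matrices.

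## 5 Lower Bounds and Optimal Complexity

In this section we show that the terms $\delta R$ and $\mu(k)R^2/k^2$ are necessary.

**Lemma 5.1.** *For every $k$, $\mathcal E_{\rm det}(k)\ge\mathcal E_{\rm ran}(k)\ge\delta R/8$.*

*Proof.* The oracle $g(x)=\delta x/R$ is admissible for the three functions $\frac{\delta}{2R}\|x-a\|^2$ with $a\in\{-Re_1,0,Re_1\}$. No point has gap below $\delta R/8$ for two of them. ∎

Both remaining constructions start from Nesterov's quadratic chain [23]. As in lower bounds for parallel optimization [21, 11], the chain is placed along orthonormal vectors $u_1,\dots,u_m$ that are almost orthogonal to the queries. Let $P_i$ be the projection onto $\{u_1,\dots,u_{i-1}\}^\perp$, and put
$$\Lambda=\log(3Nk),\qquad\eta=7\sqrt{\Lambda/n}.$$
We use three standard facts.

- **(F1)** If $u$ is uniform on the unit sphere of a $d$-dimensional subspace with orthogonal projection $\Pi$, then $\mathbb P(|\langle u,b\rangle|>t\|\Pi b\|)\le2e^{-dt^2/2}$ [3, Lemma 2.2].
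- **(F2)** If $\|A\|\le2$ and $a>0$, then $\psi(x)=(a^2+\|Ax+b\|^2)^{1/2}$ is convex, and $\|D^j\psi\|\lesssim\psi^{1-j}$ for $j=1,2,3$.
- **(F3)** Suppose that $f$ satisfies Assumption A with an absolute constant $C\ge1$. Then $H\rho^3f(x/\rho)/C$ satisfies it with constant $H$. This rescaling multiplies distances by $\rho$, gradient errors by $H\rho^2/C$, and gaps by $H\rho^3/C$.

### 5.1 The Randomized Case

Long difference steps would reveal a quadratic function exactly. We prevent this by making the function grow linearly.

**Theorem 5.2.** *With $\nu=1/4$, for all values of the parameters,*
$$
\mathcal E_{\rm ran}(k)\gtrsim\frac{\mu(k)R^2}{\sqrt\Lambda\,k^2}\min\Big\{1,\frac{k\mu(k)}{HR}\Big\}+\delta R .
$$

*Proof.* Let $m=4k+7$, and define $\rho$ by $4H\rho^2\eta\sqrt m=\delta$. Then $H\rho\gtrsim\mu(k)\Lambda^{-1/4}$. In view of Lemma 5.1, it suffices to prove
$$\mathcal E_{\rm ran}(k)\gtrsim\min\{H\rho R^2/k^2,\ H\rho^2R/k\}.\tag{8}$$
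If $\eta^2m>1/4$, then $H\rho^2\le\delta$ and (8) follows from Lemma 5.1. We thus assume $\eta^2m\le1/4$, which implies $n\ge2m$.

Let $u_1,\dots,u_m$ be a uniformly random orthonormal family. Put $w_i=\langle u_i,x\rangle$ and $\beta=R/(\rho\sqrt m)$. For $j\le m$, define $f_j=\sqrt{1+q_j}$, where
$$
q_j(x)=\|P_{j+1}x\|^2+\frac12\Big[(\beta-w_1)^2+\sum_{i<j}(w_i-w_{i+1})^2+w_j^2\Big].
$$
By (F2), $f_m$ satisfies Assumption A with an absolute constant. We have $\min q_j=\beta^2/(2j+2)$. The minimizer of $f_m$ is $\beta\sum_i(1-\frac i{m+1})u_i$, and its norm is at most $R/\rho$.

Call $x$ *$j$-generic* if $|w_i|\le\eta\|P_ix\|$ for $j\le i\le m$. For such a point, $\|P_jx\|^2\le2\|P_{j+1}x\|^2\le2q_j$, so $\sum_{i\ge j}w_i^2\le2\eta^2mq_j$. Since $q_m-q_j=-\sum_{j\le i<m}w_iw_{i+1}$, we obtain
$$
|q_m-q_j|\le2\eta^2mq_j\le q_j/2,\qquad\|\nabla q_m-\nabla q_j\|\le2\eta\sqrt{2mq_j}.\tag{9}
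$$
Together with $\|\nabla q_j\|\le2\sqrt{2q_j}$, this gives
$$
\|\nabla f_m-\nabla f_j\|\le\frac{\|\nabla q_m-\nabla q_j\|}{2f_m}+\frac{\|\nabla q_j\|\,|q_m-q_j|}{2f_mf_j^2}\le4\eta\sqrt m .
$$
Let $g(x)=\nabla f_j(x)$ for the least $j\le m$ such that $x$ is $j$-generic, and let $g(x)=\nabla f_m(x)$ if there is no such $j$. After the rescaling (F3), this oracle satisfies Assumption C for the objective $f_m$.

Fix a method, and regard its output as a query of round $k+1$. Run it against a modified oracle which, in round $r$, computes $j$ as if the inequalities $|w_i|\le\eta\|P_ix\|$ with $i\ge r$ were true. The answers in round $r$ then involve only $u_1,\dots,u_r$. Hence, for $i\ge r$, the queries of round $r$ are determined by $u_1,\dots,u_{i-1}$ and the random bits of the method. By (F1), every query of every round $r$ is $r$-generic, except with probability at most $2(Nk+1)m\,e^{-n\eta^2/4}<1/2$.

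On this event the modified and the true runs coincide. By (9),
$$q_m(\hat x)\ge\tfrac12\min q_{k+1}=2q^*,\qquad\text{where }q^*=\min q_m\gtrsim\frac{R^2}{\rho^2k^2}.$$
The gap is then at least $\sqrt{1+2q^*}-\sqrt{1+q^*}\ge\frac14\min\{q^*,\sqrt{q^*}\}$. For some fixed family $u_1,\dots,u_m$, this happens with probability greater than $1/2$. Rescaling yields (8). ∎

### 5.2 The Deterministic Case

Against a deterministic method, the function may depend on the query points. We bend each link of the chain so that it almost vanishes at all earlier queries. The signal that the errors must conceal then drops from about $\sqrt{k/n}$ to about $k/n$. The difficulty is to do this while keeping the function convex and its Hessian Lipschitz.

Let $m=2k+2$, $u_{m+1}=0$ and $h=\eta\sqrt m\,\Lambda^3$. Define the links $d_i(x)=\langle u_i-u_{i+1},x\rangle$ for $i\le m$, and write $d=(d_1,\dots,d_m)$. Suppose that each set $X_i\subset\mathbb R^n$ contains $0$, has at most $Nk+1$ points, and satisfies
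$$|d_i(a)-d_i(a')|\le\eta\|P_i(a-a')\|,\qquad a,a'\in X_i.\tag{10}$$
For $(z,y)\in\mathbb R^n\times\mathbb R^m$, put $t_i=(h^2+\sum_{l\ge i}y_l^2)^{1/2}$ and
$$
\varphi_i(z,y)=-\eta t_i\log\sum_{a\in X_i}e^{-\ell_a/t_i},\qquad\ell_a=\frac{d_i(a)}\eta+\big(t_i^2+\|z-P_ia\|^2\big)^{1/2}.
$$
This is McShane's Lipschitz extension [16], smoothed at the variable scale $t_i$. Finally, let $E_r=\sum_{i\le r}(\frac12\varphi_i^2-y_i\varphi_i)$.

**Lemma 5.3.** *Suppose that $h\le1$ and that (10) holds. For $x\in X_i$ and $j=1,2,3$,*
$$
|\varphi_i(z,y)-d_i(x)|\le\eta\big(\|z-P_ix\|+\Lambda t_i\big),\qquad\|D^j\varphi_i\|\lesssim\frac h{\sqrt m}\,t_i^{1-j}.\tag{11}
$$
*Moreover, on the ball $\|(z,y)\|\le6$ and for every $r\le m$,*
$$|E_r|+\|DE_r\|\lesssim h,\qquad\|D^2E_r\|\lesssim h\Lambda,\qquad\|D^3E_r\|\lesssim1.\tag{12}$$

*Proof.* By (10), $\ell_a\ge d_i(x)/\eta-\|z-P_ix\|$ for every $a$. Also, $\ell_x\le d_i(x)/\eta+t_i+\|z-P_ix\|$. Since $\min_a\ell_a-\Lambda t_i\le\varphi_i/\eta\le\min_a\ell_a$, the first bound in (11) follows.

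By polarization, it suffices to bound derivatives along unit directions. By (F2), the $j$th derivatives of $t_i$ and $\ell_a$ are $\mathcal O(t_i^{1-j})$. Subtracting a common constant from all $\ell_a$ changes $\varphi_i$ by a constant, so we may assume that $\min_a\ell_a=0$ at the point considered. There, $\sigma_a=\ell_a/t_i$ satisfies $|\sigma_a^{(j)}|\lesssim(1+\sigma_a)t_i^{-j}$. The sum $\Sigma=\sum_ae^{-\sigma_a}$ lies in $[1,e^\Lambda]$. Separating the terms with $\sigma_a>2\Lambda$, we find
$$|\Sigma^{(j)}|\lesssim t_i^{-j}\sum_a(1+\sigma_a)^je^{-\sigma_a}\lesssim\Lambda^jt_i^{-j}\,\Sigma .$$
Thus $|(\log\Sigma)^{(j)}|\lesssim\Lambda^jt_i^{-j}$, and the product rule gives the second bound in (11).

On the ball, (11) with $x=0$ gives $|\varphi_i|\lesssim h/\sqrt m$. The bounds on $E_r$ and $DE_r$ now follow from the Cauchy–Schwarz inequality. For $j=2,3$, the same inequality and $t_i\ge h$ give
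$$\|D^jE_r\|\lesssim h\Big(\sum_i\frac{y_i^2}{t_i^{2j-2}}\Big)^{1/2}+h^{3-j}.$$
We have $y_i^2=t_i^2-t_{i+1}^2$, with $t_{m+1}=h\ge N^{-1/2}$. Comparison with an integral yields $\sum_iy_i^2/t_i^2\le\log(t_1^2/h^2)\lesssim\Lambda$ and $\sum_iy_i^2/t_i^4\le h^{-2}$. This proves (12). ∎

**Theorem 5.4.** *Let $\nu=1/2$. There is an absolute constant $C$ such that $\mu(k)\ge C\Lambda^5HR$ implies*
$$\mathcal E_{\rm det}(k)\gtrsim\frac{\mu(k)R^2}{\Lambda^5k^2}+\delta R .$$

*Proof.* Let $\omega=C_1h\Lambda$, where the absolute constant $C_1\ge1$ is chosen so that (12) gives $\|D^2E_r\|\le\omega/10$. Let $\rho=c_1\mu(k)/(H\Lambda^5)$, where $c_1$ is a small absolute constant fixed below. With $C=1/c_1$, we have
$$\rho\ge R,\qquad H\rho^2\omega^2\lesssim c_1^2\delta.\tag{13}$$
It suffices to prove $\mathcal E_{\rm det}(k)\gtrsim H\rho R^2/k^2$. If $\omega>1$, this follows from (13) and Lemma 5.1. We thus assume $\omega\le1$, so that $h\le1$ and $n\ge2m$.

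Fix a smooth radial function $\zeta$ that equals $1$ for $\|x\|\le2$ and $0$ for $\|x\|\ge3$, with first three derivatives $\mathcal O(1)$. Let $\Psi(x)=C_2(\|x\|-1)_+^3$, where $C_2$ is a large absolute constant. Put $\beta=R/(2\rho m^{3/2})$ and
$$
S_r(z,y)=\frac\omega2\|z\|^2+\frac12\sum_{i\le r}(y_i-\varphi_i)^2=\frac\omega2\|z\|^2+\frac12\sum_{i\le r}y_i^2+E_r .
$$

*Construction.* Fix a deterministic method and any unit vector $u_1$. Let $X_i$ consist of $0$ and the queries of the rounds before round $i$. When the queries of round $r$ arrive, we choose $u_{r+1}$ as described below. We then answer each new query with the gradient of
$$f_r(x)=\Psi(x)-\beta\langle u_1,x\rangle+\zeta(x)S_r(z',y'),$$
where $z'=P_{r+2}x$ and $y'=(d_1(x),\dots,d_r(x),0,\dots,0)$. We also record the vector $\nabla_zS_r(z',y')$. These answers involve only $u_1,\dots,u_{r+1}$ and $X_1,\dots,X_r$. A repeated query receives its earlier answer. After the method outputs $\hat x$, we choose $u_{k+2},\dots,u_m$, with the extra requirement that they be orthogonal to $\hat x$.

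Each $u_i$ is a unit vector orthogonal to its predecessors such that
$$|\langle u_i,b\rangle|\le\tfrac\eta2\|P_ib\|\tag{14}$$
whenever $b$ is a difference of two points of $X_i$ or a previously recorded vector. There are at most $e^{2\Lambda}$ such vectors, so $u_i$ exists by (F1). Since $X_i\subset X_{i+1}$, condition (14) implies (10).

Write $P=P_{m+1}$, and let $b_0$ be the gradient at $0$ of $x\mapsto E_m(Px,d(x))$. By (11), $|\varphi_i(0,0)|\le h^2/\sqrt m$, and hence $\|b_0\|\lesssim h^2$. The objective is
$$f(x)=\Psi(x)-\langle\beta u_1+b_0,x\rangle+\zeta(x)S_m(Px,d(x)).$$

*Assumption A.* We have $\|(Px,d(x))\|\le2\|x\|$. By (12), the last term of $f$ has second and third derivatives $\mathcal O(1)$. The function $\Psi$ is convex, has a Lipschitz Hessian, and satisfies $\nabla^2\Psi\succeq\frac32C_2I$ for $\|x\|\ge2$. Thus $\nabla^2f$ is Lipschitz with an absolute constant. Moreover,
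$$\langle\nabla^2f(x)v,v\rangle\ge\tfrac12\|d(v)\|^2\qquad\text{for all }x,v.\tag{15}$$
For $\|x\|\le2$ this follows from $\|D^2E_m\|\le\omega/10$, and for $\|x\|\ge2$ it follows by taking $C_2$ large.

*Assumption C.* Let $x$ be a new query of round $r$. If $\|x\|\ge3$, the error is $\|b_0\|$. Otherwise, let $(z,y)=(Px,d(x))$. For $i>r$ we have $x\in X_i$, so (14) gives $|\langle u_i,x\rangle|\le3\eta/2$. Therefore $\|(z,y)-(z',y')\|\lesssim h$, and $\|z-P_ix\|+t_i\lesssim h$ for $i>r$. We compare $\nabla f(x)$ with $\nabla f_r(x)$ in three steps.

1. By (11), $|y_i-\varphi_i(z,y)|\lesssim h^2/\sqrt m$ for $i>r$. Hence $S_m-S_r$ and its gradient are $\mathcal O(h^2)$ at $(z,y)$.
2. The points $(z,y)$ and $(z',y')$ share the coordinates $y_1,\dots,y_r$. The function $\frac\omega2\|z\|^2+E_r$ has first and second derivatives $\mathcal O(\omega)$. Hence $S_r$ and $\nabla S_r$ change by $\mathcal O(\omega h)$ between these points.
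3. The chain rules for $f$ and $f_r$ involve different linear maps. In the variable $y$ this has no effect: $S_r$ is even in $y_i$ for $i>r$, so these partial derivatives vanish at $(z',y')$. In the variable $z$, condition (14) for the recorded vector gives $\|(P_{r+2}-P)\nabla_zS_r(z',y')\|\lesssim h\omega$.

Thus $\|\nabla f(x)-\nabla f_r(x)\|\lesssim\omega^2$. At unqueried points we let $g=\nabla f$. By (13), the rescaled oracle satisfies Assumption C if $c_1$ is small enough.

*The minimizer and the gap.* Let $\tilde E=E_m-\langle\nabla E_m(0),\cdot\rangle$, and let $\mathbf 1\in\mathbb R^m$ be the vector of ones. Use the coordinates $(z,y)=(Px,d(x))$, in which $\langle u_1,x\rangle=\sum_iy_i$ and $\|x\|\le m\|(z,y)\|$. A point with $\|x\|\le1$ is stationary for $f$ exactly when it is fixed by the map
$$(z,y)\mapsto\big(-P\nabla_z\tilde E/\omega,\ \beta\mathbf 1-\nabla_y\tilde E\big).$$
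This map sends $0$ to $(0,\beta\mathbf 1)$ and is a $1/10$-contraction of the ball $\|(z,y)\|\le1$. Its fixed point is therefore within $\beta\sqrt m/9$ of $(0,\beta\mathbf 1)$. The corresponding point $x^*$ satisfies $\|x^*\|\le2\beta m^{3/2}=R/\rho\le1$, so it minimizes $f$.

Finally, $d_i(\hat x)=0$ for the $m/2$ indices $i\ge k+2$. By (15),
$$
f(\hat x)-f(x^*)\ge\frac14\|d(\hat x)-d(x^*)\|^2\ge\frac{\beta^2m}4\Big(\frac1{\sqrt2}-\frac19\Big)^2\gtrsim\frac{R^2}{\rho^2k^2}.
$$
The rescaling (F3) completes the proof. ∎

### 5.3 The Optimal Number of Rounds

We now combine the upper and lower bounds.

**Theorem 5.5.** *Let $C\delta R\le\varepsilon\le HR^3$, where $C$ is a sufficiently large absolute constant, and define*
$$
k_{\rm det}=n^{1/5}\Big(\frac{H\delta R^4}{\varepsilon^2}\Big)^{1/5},\qquad k_{\rm ran}=n^{1/9}\Big(\frac{H\delta R^4}{\varepsilon^2}\Big)^{2/9}.
$$
*In the deterministic case, let $k_*=k_{\rm det}$ and assume $k_*\ge(HR^3/\varepsilon)^{1/2}$. In the randomized case, let $k_*=k_{\rm ran}$ and assume $k_*\ge(HR^3/\varepsilon)^{1/3}$. Then the least number $k(\varepsilon)$ of rounds that guarantees accuracy $\varepsilon$ satisfies*
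$$\frac{k_*}{\log^{10}(3Nk_*)}\lesssim k(\varepsilon)\lesssim k_*\log^3(3nk_*).$$

*Proof.* In both cases $\mu(k)R^2/k^2=\varepsilon(k_*/k)^{2+\nu}$ and $HR^3/k_*^3\le\varepsilon$. The upper bound follows from Corollary 4.3, with $m=k$ equal to a sufficiently large constant multiple of $k_*$.

For the lower bound, let $k\le c\,k_*/\log^{10}(3Nk_*)$ with $c$ small. In the randomized case, $k\mu(k)/(HR)\ge(k/k_*)^{3/4}$, and Theorem 5.2 gives $\mathcal E_{\rm ran}(k)\gtrsim\varepsilon(k_*/k)^{3/2}\Lambda^{-1/2}$. In the deterministic case, $\mu(k)\ge(k_*/k)^{1/2}HR$, so Theorem 5.4 applies and gives $\mathcal E_{\rm det}(k)\gtrsim\varepsilon(k_*/k)^{5/2}\Lambda^{-5}$. For small $c$, both bounds exceed $\varepsilon$. ∎

The assumptions on $k_*$ hold as soon as $n$ exceeds a polynomial in $HR^3/\varepsilon$ and $\varepsilon/(\delta R)$.

## 6 Conclusion

With exact gradients, finite differences make Newton-type methods Hessian-free at no cost in iterations. We have shown that any fixed gradient error forces the worst-case number of iterations to grow with the dimension. The exponent is $1/5$ for deterministic methods and $1/9$ for randomized ones. Corrected forward differences attain the first exponent, and corrected central differences along a random basis attain the second.

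In dimensions below the thresholds of Theorem 5.5, Corollary 4.3 remains valid, but we have not proved that it is sharp. Algorithm 1 also requires $H$, $R$ and $\delta$, and its constants were chosen to keep the proofs short. An adaptive version suitable for computation is left for future work.
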